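# A Polynomial-Time Approximation Scheme for Kullback–Leibler Clustering of Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point set $P$ is called separable if $\Delta_{k-1}(P)\ge(1+\gamma)\Delta_k(P)$, where $\Delta_i(P)$ is the optimal cost with $i$ centers. Jaiswal and Garg [13] proved that $k$-means++ seeding finds an $O(1)$-approximation with probability $\Omega(1/k)$ on such data, if $\gamma$ is a large enough constant and the distance measure is an approximate metric with the centroid property. One of their motivating examples, the Kullback–Leibler (KL) divergence, is an approximate metric only on restricted domains. For arbitrary distributions the problem is APX-hard [7], and the best published guarantee that we know of is $O(\log n)$ [5], with or without separation. We show that for all constants $\gamma,\epsilon>0$, KL clustering of separable data has a randomized polynomial-time $(1+\epsilon)$-approximation. The number of clusters and the dimension are part of the input, and the distributions may have zero entries.

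## 1 Introduction

For $x,y\in\mathbb R^d_{\ge0}$, let
$$D(x,y)=\sum_a\Big(x_a\ln\frac{x_a}{y_a}-x_a+y_a\Big),$$
with the usual conventions at zero. On probability vectors this is the KL divergence. We study the following problem:

> Given a multiset $P\subseteq\mathbb R^d_{\ge0}$ of $n$ points and an integer $k$, find a set $C$ of $k$ centers that minimizes $\phi_C(P)=\sum_{p\in P}\min_{c\in C}D(p,c)$.

The minimum is denoted by $\Delta_k(P)$. Writing $m(A)$ for the mean of $A$, we have the *centroid property* [4]:
$$\sum_{p\in A}D(p,c)=\Delta_1(A)+|A|\cdot D(m(A),c).$$
So centers can always be replaced by cluster means. For probability vectors, the objective is then $n$ times the mutual information lost by clustering.

*Previous work.* Ostrovsky et al. [16] proposed separation as a model of data that is worth clustering. For squared Euclidean distance, Awasthi, Blum and Sheffet [3] showed that any constant separation yields an approximation scheme, and Goyal et al. [9] gave a faster one.

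Ackermann and Blömer [1] studied separable data under Bregman divergences that are within a constant factor of a Mahalanobis distance. Jaiswal and Garg [13] assumed only the centroid property, approximate symmetry and an approximate triangle inequality. These results cover the KL divergence when all probabilities are bounded away from zero, as does the scheme for fixed $k$ of Ackermann, Blömer and Sohler [2]. This excludes sparse data such as word frequencies. On such data, every choice of centers from $P$ may have infinite cost.

For arbitrary distributions, Chaudhuri and McGregor [5] obtained an $O(\log n)$-approximation by comparing $D$ with the Hellinger distance. Cicalese and Laber [7] proved that the problem is APX-hard. We know of no earlier constant-factor guarantee for arbitrary distributions under constant separation.

*Our contribution.* We remove the restriction on the domain, allow any constant separation, and obtain the factor $1+\epsilon$.

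**Definition 1 (Separation).** *$P$ is $\gamma$-separable for $k\ge2$ if $\Delta_{k-1}(P)\ge(1+\gamma)\Delta_k(P)$.*

**Theorem 1 (Main Theorem).** *For all constants $\gamma,\epsilon>0$ there is a randomized polynomial-time algorithm with the following guarantee. Given $k$ and a multiset $P\subseteq\mathbb R^d_{\ge0}$ that is $\gamma$-separable for $k$, it returns, with probability at least $1-1/n$, a set $C$ of $k$ centers with $\phi_C(P)\le(1+\epsilon)\Delta_k(P)$.*

By [7], the separation condition cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Section 3 gives consequences for data that need not be separable.

*Techniques.* We first estimate the size of every optimal cluster and the position of its center in Hellinger distance. Separation in $D$ gives only an $\Omega(1/\log n)$ separation in that distance, because a small cluster can lie close to a much larger one. Consequently, $O(\log n)$ clusters may be missing from a Euclidean solution, and enumerating them takes quasi-polynomial time. We recover them in decreasing order of size, sampling only points that the larger clusters serve badly under a truncated form of $D$. Each missing cluster costs an amortized constant factor in the success probability, so a run succeeds with probability $n^{-O(1)}$.

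An estimate that is good in Hellinger distance can still have infinite cost, since it may miss rare coordinates. The second step adds mass on these coordinates. For one center this is a submodular minimization problem. We coordinate the $k$ centers by a linear program, which separation allows us to round almost without loss.

Several ingredients are borrowed. The comparison with Hellinger distance comes from [5]. Guessing the expensive clusters and finding the others in order of size comes from [3]. Cohen-Addad et al. [8] spend $2^{O(\log n)}$ time on $O(\log n)$ exceptional clusters for metric $k$-median. Lemma 4 is an analogue of the sampling lemma of Inaba et al. [11]. The rounding builds on Kleinberg and Tardos [14] and on Chekuri and Ene [6].

## 2 Proof of Theorem 1

We may assume that $\gamma\le1$, that $\epsilon\le1/5$, and that $n$ exceeds any constant we need. If $P$ has at most $k$ distinct points the problem is trivial, so $\Delta_k(P)>0$. Inputs are rational, and we ignore the negligible errors of computing with polynomially many bits.

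Fix an optimal clustering $A_1,\dots,A_k$, with sizes $n_i$ and centers $c_i=m(A_i)$. Let $L=\ln(2n)$. The algorithm uses a value $V$ with $\Delta_k(P)\le V\le2\Delta_k(P)$, which we find by enumeration at the end.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\gamma$. Constants in $O(\cdot)$ may also depend on $\epsilon$. Let $\theta>0$ be sufficiently small in terms of $\gamma$; no constant hidden in $\lesssim$ depends on $\theta$. Put $\beta=\theta^3$. A further constant $\delta\le\beta$ is fixed in Section 2.4.

Let $h(x,y)=\sum_a(\sqrt{x_a}-\sqrt{y_a})^2$. The function $h$ is jointly convex, and $\sqrt h$ is a metric.

**Definition 2 (Accuracy).** *A pair $(b,N)$ is accurate for $A_i$ if*
$$n_i\le N\le2n_i\quad\text{and}\quad n_i\,h(b,c_i)\le\delta\,\Delta_1(A_i).$$
*A list is accurate if it consists of one accurate pair for each optimal cluster.*

### 2.1 Basic lemmas

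For $\lambda\in[0,\infty]$, define the truncated divergence
$$D_\lambda(x,y)=h(x,y)+\sum_a x_a\min\Big\{\lambda,\ \ln^+\frac{x_a}{4y_a}\Big\}.$$
If $x_a>4y_a$, then $x_a\le4(\sqrt{x_a}-\sqrt{y_a})^2$. Hence
$$\sum_{a:\,x_a>4y_a}x_a\le4h(x,y),\qquad D_\lambda\le(1+4\lambda)h.\tag{1}$$
We also have
$$h\le D,\qquad D_\lambda\le2D,\qquad D(x,y)\le9D_\lambda(x,y)\ \text{ if } y\ge x/(4e^\lambda),\tag{2}$$
where vectors are compared coordinatewise. It suffices to check (2) for scalars. The first inequality follows from $\ln z\ge1-1/z$ with $z=\sqrt{x/y}$. The second also uses $D(x,y)\ge x\ln(x/4y)$. For the third, use $D(x,y)\le(x-y)^2/y\le9h(x,y)$ if $x\le4y$, and $D(x,y)\le x\ln(x/4y)+x\ln4$ otherwise.

**Lemma 1.** *For all nonnegative vectors:*

- *(a) $D_\lambda(x,y')\lesssim D_\lambda(x,y)+h(y,y')$ if $y'\ge y/4$.*
- *(b) $D_\lambda(x,y')\lesssim D_\lambda(x,y)+e^{2\lambda}h(y,y')$.*
- *(c) $D_L(x',y)\lesssim D_L(x,y)+L\,h(x,x')$.*
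- *(d) $D(x,y')\le(1+\epsilon)D(x,y)+C_\epsilon h(y,y')$ if $y'\ge y/4$, where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* Only coordinates with $x_a>4y'_a$ contribute to the sum in $D_\lambda(x,y')$. Those with $y'_a\ge y_a/4$ contribute at most $x_a\ln4$ more than they do for $y$. By (1), the total increase is $\lesssim h(x,y')\le2h(x,y)+2h(y,y')$. This proves (a).

A coordinate with $y'_a<y_a/4$ contributes no more than before if $x_a\ge4e^\lambda y_a$, and at most $4\lambda e^\lambda y_a$ otherwise. The latter terms add up to at most $16\lambda e^\lambda h(y,y')$. This proves (b).

For (c), coordinates with $x'_a>4x_a$ contribute at most $4L\,h(x,x')$. The others contribute at most four times their contribution for $x$, plus $(4\ln4)\,h(x',y)$ in total.

For (d), consider scalars. The case $y=0$ is immediate. Otherwise let $t=\epsilon^{-1}\ln(y/y')$. We have
$$D(x,y')=D(x,y)+D(y,y')+\epsilon t(x-y),\qquad t(x-y)\le D(x,y)+y(e^t-1-t),$$
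where the inequality restates $D(x,ye^t)\ge0$. Since $y'\ge y/4$, we have $D(y,y')\le9h(y,y')$, $e^t-1-t\le4^{1/\epsilon}t^2$ and $y\ln^2(y/y')\le16h(y,y')$. These give (d). □

For integer weights $1\le w,w'\le2n$, let
$$\mu(x,w;x',w')=\min_c\,[\,wD(x,c)+w'D(x',c)\,].$$
By the centroid property, merging two clusters $X$ and $Y$ raises the cost by exactly $\mu(m(X),|X|;m(Y),|Y|)$.

**Lemma 2.**

- *(a) $\mu(x,w;x',w')\lesssim wD_L(x,c)+w'D_L(x',c)$ for every $c$.*
- *(b) If $w\le w'$ and $\lambda=\ln(w'/w)$, then $\mu(x,w;x',w')\lesssim wD_\lambda(x,x')$.*

*Proof.* Let $z$ be the weighted mean of $x$ and $x'$. For (a), use the center $c'=(c+z)/2$. As $c'\ge x/(8n)$, (2) and Lemma 1(a) give $D(x,c')\lesssim D_L(x,c)+h(c,c')$, and likewise for $x'$. By convexity, $(w+w')h(c,c')\le wh(x,c)+w'h(x',c)$.

For (b), use the center $z$. We have $z\ge x'/2$, $z\ge e^{-\lambda}x/2$ and $h(x',z)\le(w/w')h(x,x')$. Thus $D(x,z)\lesssim D_\lambda(x,x')$ and $w'D(x',z)\le9w\,h(x,x')$. □

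The next lemma contains what we need about the optimal clustering.

**Lemma 3.** *Let $i\ne j$. Then $\mu(c_i,n_i;c_j,n_j)\gtrsim V$, and:*

- *(a) If $n_i\le n_j$, then $h(c_i,c_j)\gtrsim\dfrac{V}{n_i(1+\ln(n_j/n_i))}$. In particular, $h(c_i,c_j)\gtrsim V/n_j$ and $h(c_i,c_j)\gtrsim V/(Ln_i)$.*
- *(b) $D_L(c_i,c_j)\gtrsim V/n_i$.*
- *(c) $D(p,c_i)\lesssim D_L(p,c_j)$ for all $p\in A_i$. This also holds for $j=i$.*

*Proof.* Merging two optimal clusters leaves $k-1$ clusters, so it costs at least $\gamma\Delta_k(P)$. Lemma 2(b) and (1) now give (a), and also (b) when $n_i\le n_j$. When $n_i>n_j$, (b) follows from (a).

For (c), move $p$ to $A_j$. The cost of $A_i$ falls by at least $D(p,c_i)$, and the cost of $A_j$ rises by $\mu(p,1;c_j,n_j)\lesssim D_L(p,c_j)$. Optimality gives the claim. For $j=i$, use $c_i\ge p/n$ and (2). □

**Lemma 4.** *There is an integer $s=s(\delta)$ such that the following holds with $\eta=1/(2s)$. Let $A'\subseteq A_i$ and $|A'|\ge(1-\eta)n_i$. Then $b=m(A')$ satisfies $n_ih(b,c_i)\le\delta\Delta_1(A_i)$. So does the mean of $s$ independent uniform samples from $A'$, with probability at least $1/2$.*

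*Proof.* First let $b$ be the mean of $s$ samples from all of $A_i$. Fix a coordinate in which $c_i$ is positive. Let $X$ be this coordinate of a random point, scaled to have mean 1, and let $v=\mathbf{Exp}[D(X,1)]$.

Write $X-1=Y+Z$, where $Y=X-1$ if $X\le\sqrt s$ and $Y=0$ otherwise. For large $s$,
$$\mathbf{Exp}[Y^2]\le4\sqrt s\,v,\qquad \mathbf{Exp}[|Z|]\le\frac{v}{\ln\sqrt s-1}.$$
Let $\bar X$ be the sample mean of $X$, and let $\bar Y,\bar Z$ be the centered sample means of $Y,Z$. Then $\bar X-1=\bar Y+\bar Z$, and
$$(\sqrt{\bar X}-1)^2\le\min\{(\bar X-1)^2,|\bar X-1|\}\le4\bar Y^2+2|\bar Z|.$$
The expectation is at most $16v/\sqrt s+4v/(\ln\sqrt s-1)$, which is at most $\delta v/4$ for large $s$. Undoing the scaling and summing over coordinates gives $\mathbf{Exp}[n_ih(b,c_i)]\le\delta\Delta_1(A_i)/4$.

All samples fall in $A'$ with probability at least $1/2$, so conditioning on this event at most doubles the expectation. Convexity gives the first claim, and Markov's inequality gives the second. □

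### 2.2 Cores

Apply a constant-factor Euclidean $k$-means algorithm [12] to the vectors $\sqrt p$, and move each center to its nearest data point. Since $h\le D$, this gives $Q\subseteq P$ with $|Q|\le k$ and $\sum_p h(p,Q)\lesssim V$.

For $q\in Q$, let $w$ be the largest integer such that at least $w$ points satisfy
$$h(p,q)\le\frac{\beta V}{Lw}.$$
Choose a set $K$ of exactly $w$ such points. We call $K$ a *core*, with center $q$ and size $w$. Two cores *conflict* if $\mu(q,w;q',w')\le\theta V$. Compute a maximal matching of conflicting pairs and remove all matched cores. The remaining cores *survive*.

Surviving cores do not conflict. They are also disjoint, since a common point could serve as $c$ in Lemma 2(a) and give $\mu\lesssim\beta V$.

The following notions refer to the optimal clustering and are used only in the analysis.

- A surviving core is *solid* if one of its points has cost at most $\beta V/w$. By disjointness, at most $1/\beta$ surviving cores are not solid.
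- The *owner* of a solid core is a largest cluster that meets it, with ties broken in a fixed way.
- A cluster $A_i$ is *good* if it contains a solid core of size at least $(1-\eta)n_i$. Otherwise it is *exceptional*.
- $U$ is the set of points outside the solid cores of good clusters.

By Lemma 4, if $K$ is the core of a good cluster, then $(m(K),2w)$ is accurate for that cluster.

**Lemma 5.**

- *(a) If $A_i$ meets a solid core, then $D_L(q,c_i)\lesssim\beta V/w$. Every cluster meets at most one solid core.*
- *(b) If $A_j$ owns the solid core $K$, then $K\subseteq A_j$ or $w\le n_j/4$.*
- *(c) $\sum_i|A_i\cap U|/n_i=O(L)$. In particular, there are $O(L)$ exceptional clusters.*

*Proof.* (a) Some $p_0\in K$ has $D(p_0,c_j)\le\beta V/w$ for some $j$. Let $p\in K\cap A_i$. Lemma 1(c) gives $D_L(p,c_j)\lesssim\beta V/w$, so $D(p,c_i)\lesssim\beta V/w$ by Lemma 3(c). Applying Lemma 1(c) again gives the bound for $q$. If $A_i$ met two solid cores, they would conflict by Lemma 2(a) with $c=c_i$.

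(b) If another cluster $A_i$ meets $K$, then Lemma 3(a) and part (a) give $V/n_j\lesssim h(c_i,c_j)\lesssim\beta V/w$.

(c) Define
$$t_i=\frac LV\sum_{p\in A_i}\big(D(p,c_i)+h(p,Q)\big).$$
Then $\sum_it_i\lesssim L$. Call $A_i$ *tight* if $t_i\le\beta\eta/6$. All but $O(L)$ clusters are tight.

Let $A_i$ be tight, let $q\in Q$ be nearest to $c_i$, and let $K$ be its core. Averaging over $A_i$ gives $h(q,c_i)\le2t_iV/(Ln_i)$, and hence $\sum_{p\in A_i}h(p,q)\le6t_iV/L$. So at most $6t_in_i/\beta$ points of $A_i$ have $h(p,q)>\beta V/(Ln_i)$. Therefore
$$w\ge(1-6t_i/\beta)n_i\ge(1-\eta)n_i.\tag{3}$$

We claim that $K\subseteq A_i$. Every $p\in K$ has $h(p,c_i)\lesssim\beta V/(Ln_i)$. If $p\in A_j$ with $j\ne i$, then $D(p,c_j)\lesssim\beta V/n_i$ by Lemma 3(c) and (1). Lemma 1(c) then gives $D_L(c_i,c_j)\lesssim\beta V/n_i$, contradicting Lemma 3(b).

Thus distinct tight clusters have distinct cores. These cores do not conflict: a center witnessing a conflict would give $\mu(c_i,n_i;c_j,n_j)\lesssim\theta V$ by Lemmas 1(c) and 2(a).

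Since $|Q|\le k$, there are only $O(L)$ other cores, and each matched pair contains one of them. So all but $O(L)$ clusters are tight and have a solid core. By (3), each of these is good and contributes at most $6t_i/\beta$ to the sum. Every other cluster contributes at most 1. □

### 2.3 Sampling the exceptional clusters

For a good cluster with core size $w$, put $N_i=2w$. For an exceptional cluster, let $N_i$ be the power of two in $[n_i,2n_i)$, and put
$$\kappa_i=1+\lfloor4t_i/\eta\rfloor,\qquad A_i'=\Big\{p\in A_i:\ h(p,c_i)\le\frac{\kappa_iV}{LN_i}\Big\}.$$
Markov's inequality gives $|A_i'|\ge(1-\eta/2)n_i$. By Lemma 5(c), the sum of $\kappa_i$ over exceptional clusters is $O(L)$. Call an exceptional cluster *expensive* if $\kappa_i>\beta L$, and *cheap* otherwise. There are $O(1)$ expensive clusters.

The procedure below keeps a set of *live* cores, initially all surviving cores. Its *list* consists of the pairs inserted so far and the pair $(m(K),2|K|)$ for each live core $K$.

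> (**FindList**) Delete $O(1)$ randomly chosen cores. Insert $O(1)$ random pairs $(b,N)$, where $b$ is the mean of $s$ random points and $N<2n$ is a power of two. Both counts are random, up to a suitable constant.
>
> Then run one round for each power of two $N<2n$, in decreasing order, with $\rho=V/(LN)$:
>
> 1. For each integer $1\le\kappa\le\beta L$, let $G_{N,\kappa}$ be the set of points $p$ outside the live cores that pass the following test. For every pair $(b',N')$ in the list with $\ell=\ln(N'/N)\ge\kappa$, require $D_\lambda(p,b')\ge\beta\rho/\kappa$. Here $\lambda=\ell/4$ if $\ell\ge6\ln L$, and $\lambda=0$ otherwise.
> 2. Independently for each $\kappa$ and $p\in G_{N,\kappa}$, make $p$ an *anchor of type* $\kappa$ with probability $e^{-2\kappa}/N$.
> 3. For an anchor $p$ of type $\kappa$, let $F$ be the set of points $p'$ with $h(p,p')\le4\kappa\rho$ that lie in $G_{N,\kappa}$ or in a live core of size at most $N$. Insert $(b,N)$, where $b$ is the mean of $s$ independent uniform samples from $F$.
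> 4. Mark each live core with $w\le N$ and $\mu(q,w;b,N)\le\theta^2V$ for some pair $(b,N)$ inserted in this round. Delete each marked core independently with probability $1/2$.

A run is *correct before round $N$* if two conditions hold:

- The inserted pairs consist of one accurate pair $(b_j,N_j)$ for each expensive cluster and for each cheap cluster with $N_j>N$.
- The live cores are exactly the solid cores whose owners have no inserted pair.

The initial step makes the run correct with probability $n^{-O(1)}$. If the run is still correct after the last round, then only the cores of good clusters are live, and the list is accurate.

We next show that $G_{N,\kappa}$ contains the points we need and few others. For $p\in A_j$, let $e_p=D(p,c_j)+\Delta_1(A_j)/n_j$, so that $\sum_pe_p\le2V$. Define the deterministic sets
$$H_{N,\kappa}=\bigcup_j\big\{p\in A_j\cap U:\ N_j<e^\kappa N\ \text{ or }\ e_p\ge\beta^2\rho/\kappa\big\}.$$

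**Lemma 6.** *Suppose that the run is correct before round $N$.*

- *(a) $G_{N,\kappa}\subseteq H_{N,\kappa}$ for all $\kappa$.*
- *(b) Let $A_i$ be cheap with $N_i=N$. Every point of $A_i'$ lies in $G_{N,\kappa_i}$ or in a live core of size at most $N$. At least $\eta N/4$ of them lie in $G_{N,\kappa_i}$.*

*Proof.* A live core of size greater than $N$ has an owner of size greater than $N$, by Lemma 5(b). This owner has no inserted pair, so it is good. As $e^\kappa>2$, the pairs tested in Step 1 are therefore exactly the accurate pairs $(b_j,N_j)$ of the clusters with $N_j\ge e^\kappa N$. For such a pair with $\lambda>0$,
$$e^{2\lambda}h(b_j,c_j)\le e^{\ell/2}\cdot\frac{2\delta V}{N_j}=2\delta e^{-\ell/2}L\rho\le\frac{\rho}{L^2}.\tag{4}$$
This is negligible compared with the threshold $\beta\rho/\kappa\ge\rho/L$.

(a) Let $p\in G_{N,\kappa}\cap A_j$. Then $p\in U$, and we may assume $N_j\ge e^\kappa N$. If $\lambda=0$, the test gives $\beta\rho/\kappa\le h(p,b_j)\le2e_p$. If $\lambda>0$, Lemma 1(b) and (4) give $\beta\rho/\kappa\lesssim e_p$. In both cases $p\in H_{N,\kappa}$.

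(b) Write $\kappa=\kappa_i$. We first show that every $p\in A_i'$ passes the test against each $(b_j,N_j)$. We have $n_j>n_i$, so Lemma 3(a) gives $h(c_i,c_j)\gtrsim L\rho/\ell$.

Suppose that $\ell\le\theta L/\kappa$. Then $h(c_i,c_j)\ge16\kappa\rho\ge16h(p,c_i)$. Also $h(b_j,c_j)\le\delta V/n_j\le h(c_i,c_j)/16$. The triangle inequality for $\sqrt h$ gives $h(p,b_j)\ge4\kappa\rho$, and the test is passed.

Suppose instead that $\ell>\theta L/\kappa$. Since $\ell\ge\kappa$, we get $\ell\ge\sqrt{\theta L}\ge6\ln L$. Hence $\theta L/(4\kappa)\le\lambda\le L$. By Lemma 3(c) and 3(a),
$$D_L(p,c_j)\gtrsim h(p,c_i)+h(p,c_j)\gtrsim h(c_i,c_j)\gtrsim\rho.$$
Therefore $D_\lambda(p,c_j)\ge(\lambda/L)D_L(p,c_j)\gtrsim\theta\rho/\kappa$. Lemma 1(b) and (4) give $D_\lambda(p,b_j)\gtrsim\theta\rho/\kappa$. As $\beta=\theta^3$, the test is passed again.

Finally, $A_i$ meets at most one live core $K$. The owner of $K$ is not good, since a good owner contains its core. So the owner is cheap and has size at most $N$, which gives $w\le N$. If $K\subseteq A_i$, then $|A_i\setminus K|>\eta n_i$ because $A_i$ is not good. Otherwise Lemma 5(b) gives $w\le N/4\le n_i/2$. In every case, at least $\eta n_i/2\ge\eta N/4$ points of $A_i'$ lie outside the live cores. □

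**Lemma 7.** *Let $S_N=\sum_\kappa e^{-2\kappa}|H_{N,\kappa}|/N$. Then $\sum_NS_N=O(L)$.*

*Proof.* Fix $\kappa$ and $p\in A_j\cap U$. Summing two geometric series gives
$$\sum_{N:\,p\in H_{N,\kappa}}\frac1N\le\frac{2e^\kappa}{n_j}+\frac{2\kappa Le_p}{\beta^2V}.$$
By Lemma 5(c), the sum over $p$ is $O(e^\kappa L)$. Multiply by $e^{-2\kappa}$ and sum over $\kappa$. □

**Lemma 8.** **FindList** *runs in polynomial time and returns an accurate list with probability $n^{-O(1)}$.*

*Proof.* The running time is clear. Condition on any history that is correct before round $N$, and let $I$ index the cheap clusters with $N_i=N$. We bound the probability that the round preserves correctness.

*Anchors.* We require one anchor of type $\kappa_i$ in $A_i'$ for each $i\in I$, and no other anchors. By Lemma 6 and the inequality $1-x\ge e^{-2x}$ for $0\le x\le1/2$, this has probability at least
$$e^{-2S_N}\prod_{i\in I}\frac\eta4\,e^{-2\kappa_i}.$$

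*Samples.* By Lemma 6(b), the set $F$ of the anchor for $A_i$ contains $A_i'$. Its points outside the live cores lie in
$$H_i=\{p\in H_{N,\kappa_i}:\ h(p,c_i)\le9\kappa_i\rho\}.$$
Since $\kappa_i\rho\le\beta V/N$, Lemma 3(a) shows that the sets $H_i$, $i\in I$, are disjoint.

Suppose that two live cores with sizes in $(x/2,x]$, where $x\le N$, both meet $F$. Their centers then satisfy $h(q,q')\lesssim\beta V/x$, and they conflict by Lemma 2(b). This is impossible, so the live cores contribute at most $N+N/2+\dots\le2N$ points to $F$.

By Lemma 4, the inserted pair is thus accurate with probability at least
$$\frac12\Big(\frac{N/4}{2N+|H_i|}\Big)^s.$$
Moreover, $\ln(2+|H_i|/N)\le2\kappa_i+e^{-2\kappa_i}|H_i|/N$. By disjointness, the last terms sum to at most $S_N$ over $i\in I$.

*Deletions.* Each inserted pair $(b,N)$ marks at most one core. Indeed, suppose that it marks two, with minimizing centers $c$ and $c'$. Both $h(b,c)$ and $h(b,c')$ are at most $\theta^2V/N$, so $h(c,c')\le4\theta^2V/N$. Lemmas 1(a) and 2(a), applied with the center $(c+c')/2$, give $\mu(q,w;q',w')\lesssim\theta^2V$. This is a conflict.

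If $A_i$ owns a solid core, then an accurate pair $(b_i,N)$ marks it. We have $w\le n_i\le N$, and the center $(b_i+c_i)/2$ gives
$$\mu(q,w;b_i,N)\lesssim wD_L(q,c_i)+Nh(b_i,c_i)\lesssim\beta V$$
by Lemmas 1(a), 2(a) and 5(a). So Step 4 deletes exactly the right cores with probability at least $2^{-|I|}$.

Altogether, the round preserves correctness with probability at least $\exp(-O(S_N+\sum_{i\in I}\kappa_i))$. By Lemma 7, the product over all rounds is $e^{-O(L)}=n^{-O(1)}$. □

### 2.4 From an accurate list to centers

Put
$$M=\frac2{\theta\epsilon^3},\qquad T=\epsilon^{-2},\qquad\Lambda=2M+4T,\qquad\delta=\min\Big\{\beta,\frac{\epsilon}{C_\epsilon+2+16\Lambda}\Big\}.$$
Let $(b_i,N_i)_{i\le k}$ be an accurate list. Put $R_i=\theta V/N_i$, and say that $p$ is *near* $i$ if $h(p,b_i)\le R_i$. Define
$$\sigma_i(p)=\max\{R_j:\ p\text{ is near }j,\ N_j>N_i\},$$
with value 0 if there is no such $j$.

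If $p$ is near $j$, then $h(p,c_j)\le4R_j$. By Lemma 3(a), it follows that $h(p,c_i)>4R_j$ for every $i\ne j$ with $N_i\le2N_j$. This has two consequences:

- **(N1)** If $p$ is near two different indices, their weights differ by a factor greater than 2.
- **(N2)** If $p\in A_i$, then $\sigma_i(p)\le D(p,c_i)$.

Our centers will have the form $b_i+u$ with $u\ge0$. To choose $u$, we use a cost that can only decrease as $u$ grows:
$$B_i(p,u)=\min_{b_i\le c\le b_i+u}D(p,c),\qquad f_i(p,u)=B_i(p,u)+\epsilon\big(h(p,b_i)+\sigma_i(p)\big).$$

**Lemma 9.**

- *(a) If $u\le u'$, then $D(p,b_i+u')\le B_i(p,u)+\|u'\|_1$.*
- *(b) If $0<\alpha<1$, then $B_i(p,\alpha u)\le B_i(p,u)+9\ln(e/\alpha)\,h(p,b_i)$.*
- *(c) The function $g_i(X)=\min_{u\ge0}\big[\Lambda N_i\|u\|_1+\sum_{p\in X}f_i(p,u)\big]$ is submodular.*

*Proof.* Part (a) holds because the derivative of $D$ in each coordinate of its second argument is at most 1.

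For (b), consider one coordinate. If $p\le4b_i$, the left side is at most $D(p,b_i)\le9h(p,b_i)$. Otherwise $p\le4h(p,b_i)$. Replace the minimizer $c$ by $b_i+\alpha(c-b_i)$, which lies between $\alpha c$ and $c$. This adds at most $p\ln(1/\alpha)$.

For (c), let $u,u'$ be optimal for $X,X'$. Use their coordinatewise maximum for $X\cup X'$ and their coordinatewise minimum for $X\cap X'$. The sum of the norms is unchanged. So is the total contribution of a point in both sets, since $B_i$ is a sum over coordinates. The contribution of any other point does not increase. □

A *configuration* $\omega$ consists of an index $i$ and a set $X\subseteq P$ in which either all points or no points are near $i$. Let $u_\omega$ attain the minimum in $g_i(X)$. It is found by a one-dimensional convex minimization in each coordinate. Consider the linear program
$$\min\sum_{\omega=(i,X)}y_\omega\,g_i(X)\quad\text{subject to}\quad\sum_{\omega:\,p\in X}y_\omega=1\ \ \forall p,\qquad\sum_{\omega\text{ of index }i}y_\omega|X|\le N_i\ \ \forall i,\qquad y\ge0.$$
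The separation problem for its dual is the minimization of $g_i$ plus a modular function, over the subsets of two ground sets for each $i$. Submodular functions can be minimized in polynomial time. Hence the ellipsoid method finds an optimal solution of polynomial support in polynomial time [10]. Let $Z$ be its value.

**Lemma 10.** $Z\le(1+5\epsilon)\Delta_k(P)\le2V$.

*Proof.* Split each $A_i$ into its points near $i$ and the rest, and give both configurations weight 1. This is feasible.

Let $u$ equal $c_i$ on the coordinates where $c_i>4b_i$, and zero elsewhere. By (1), $\|u\|_1\le4h(b_i,c_i)$. Let $c'$ equal $c_i$ on those coordinates and $b_i$ elsewhere. Then $b_i\le c'\le b_i+u$, $c'\ge c_i/4$ and $h(c_i,c')\le h(c_i,b_i)$. For $p\in A_i$, Lemma 1(d) and (N2) give
$$f_i(p,u)\le(1+4\epsilon)D(p,c_i)+(C_\epsilon+2)h(b_i,c_i).$$
The two norm terms add up to at most $16\Lambda n_ih(b_i,c_i)$. Accuracy and the choice of $\delta$ finish the proof. □

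**Lemma 11.** *In polynomial time we can construct $k$ random centers of expected cost at most $(1+63\epsilon)Z$.*

*Proof.* Let $C_p=\sum_{\omega:\,p\in X}y_\omega f_i(p,u_\omega)$. Then
$$Z=\sum_pC_p+\Lambda\sum_\omega y_\omega N_i\|u_\omega\|_1.$$
Remove $p$ from each configuration in which $f_i(p,u_\omega)>C_p/\epsilon$, leaving $u_\omega$ unchanged. From now on $X$ denotes the reduced set, and empty configurations are dropped. The configurations that still contain $p$ have total weight at least $1/2$. Their weighted average of $f_i(p,u_\omega)$ is at most $C_p$, and each satisfies
$$h(p,b_i)+\sigma_i(p)\le C_p/\epsilon^2.\tag{5}$$

Give each configuration an independent exponential time $\tau_\omega$ of rate $y_\omega$. Put
$$\alpha_\omega=\min\Big\{1,\frac{MN_i}{|X|}\Big\}\cdot\min\Big\{1,\frac{T^2}{\tau_\omega^2}\Big\},\qquad W_i=\sum_{\omega\text{ of index }i}\alpha_\omega u_\omega,$$
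and output the centers $b_i+W_i$.

To bound their cost, assign $p$ to the earliest configuration $\omega=(i,X)$ that contains it. Each such configuration is chosen with probability proportional to $y_\omega$, and this probability is at most $2y_\omega$. The winning time has mean at most 2 and is independent of the choice. By Lemma 9 and the inequality $\ln x\le x-1$, the cost of $p$ is at most
$$f_i(p,u_\omega)+\|W_i\|_1+18\,h(p,b_i)\frac{\tau_\omega}T+9\,h(p,b_i)\frac{|X|}{MN_i}\,\mathbf 1[\,|X|>MN_i\,].\tag{6}$$

The first term has expectation at most $C_p$. Since $\mathbf{Exp}[h(p,b_i)]\le C_p/\epsilon$, the third has expectation at most $36\epsilon C_p$.

For the second term, note that
$$\mathbf{Exp}[\alpha_{\omega'}]\le y_{\omega'}\int_0^\infty\min\{1,T^2/t^2\}\,dt=2Ty_{\omega'}.$$
For $\omega'\ne\omega$, this remains true given that $p$ chooses $\omega$, because the conditioning can only delay $\omega'$. Summed over all points, the second term therefore has expectation at most
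$$\sum_{\omega=(i,X)}2y_\omega|X|\Big(\frac{MN_i}{|X|}\|u_\omega\|_1+2T\sum_{\omega'\text{ of index }i}y_{\omega'}\|u_{\omega'}\|_1\Big)\le\Lambda\sum_\omega y_\omega N_i\|u_\omega\|_1.$$
The last step uses the size constraints of the program.

For the fourth term, suppose first that no point of $X$ is near $i$. Then (5) gives $|X|R_i\le\sum_pC_p/\epsilon^2\le2V/\epsilon^2$. So $|X|\le MN_i$, and the term vanishes.

It remains to consider the set $J_p$ of indices $i$ such that $p$ is near $i$ and lies in a configuration of index $i$. Let $i_0\in J_p$ have the smallest weight. For every other $j\in J_p$ we have $h(p,b_j)\le R_j\le\sigma_{i_0}(p)$. By (N1), these radii decrease by factors of at least 2. Hence (5) gives
$$\sum_{j\in J_p}h(p,b_j)\le h(p,b_{i_0})+2\sigma_{i_0}(p)\le3C_p/\epsilon^2.$$
By the size constraints, the fourth term has expectation at most $\frac{18}M\cdot\frac{3C_p}{\epsilon^2}\le27\epsilon C_p$. Adding the four bounds proves the lemma. □

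*Proof of Theorem 1.* We first find $V$. Let $r$ be the largest value of $h(p,p')$ within an optimal cluster. Then $\Delta_k(P)\ge r/2$. Also $\Delta_k(P)\lesssim nLr$, by Lemma 3(c), (1) and convexity. So a valid $V$ occurs among the numbers $2^jh(p,p')$ with $p,p'\in P$ and $-1\le j\le O(L)$.

For each of these values, run **FindList** and then the procedure of Lemma 11. Abandon the run if the list does not have $k$ pairs or the program is infeasible.

For a valid $V$, the list is accurate with probability $n^{-O(1)}$, by Lemma 8. In that case the expected cost is at most $(1+131\epsilon)\Delta_k(P)$, by Lemmas 10 and 11. The cost is never below $\Delta_k(P)$, so with conditional probability at least $1/2$ it is at most $(1+262\epsilon)\Delta_k(P)$. Repeat $n^{O(1)}$ times, return the cheapest solution, and rescale $\epsilon$. □

## 3 Consequences without the separation condition

The algorithm always runs in polynomial time, so it can be tried on any input. It succeeds whenever a constant number of centers makes a noticeable difference to the optimum. Put $\Delta_j(P)=\infty$ for $j\le0$.

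**Theorem 2.** *Fix an integer $r\ge1$ and $0<\epsilon\le1$. There is a randomized polynomial-time algorithm that, with high probability, gives a $(1+\epsilon)$-approximation on every instance with $\Delta_{k-r}(P)>(1+\epsilon)\Delta_k(P)$.*

*Proof.* Choose $\gamma$ with $(1+\gamma)^r=1+\epsilon/3$. Run the algorithm of Theorem 1 with accuracy $\epsilon/3$ for each positive $k'\in(k-r,k]$, using the mean if $k'=1$. Return the cheapest solution.

By the hypothesis, some $k'$ in this range satisfies $\Delta_{k'-1}(P)\ge(1+\gamma)\Delta_{k'}(P)$. For the largest such $k'$, we have $\Delta_{k'}(P)\le(1+\gamma)^r\Delta_k(P)$. Its run has cost at most $(1+\epsilon/3)^2\Delta_k(P)\le(1+\epsilon)\Delta_k(P)$. □

Taking $r=k$ gives an approximation scheme for every fixed $k$ on all inputs.

The theorem also removes surplus centers, as Li and Svensson [15] did for metric $k$-median; the argument follows [8]. Suppose that an algorithm achieves a factor $\xi\ge1$ using $r$ extra centers. Run it with parameter $k-r$ if this is positive, run the algorithm of Theorem 2, and keep the better answer. The result has at most $k$ centers and factor $(1+\epsilon)\xi$.

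## 4 Conclusions and Open Problems

For the KL divergence, the approximate symmetry and triangle inequality assumed in [13] are not needed to cluster separable data. Any constant separation gives an approximation scheme on the whole domain, as it does for $k$-means. The proof uses only that merging two optimal clusters costs at least $\gamma\Delta_k(P)$.

The exponent of the running time is very large, and $n$ counts points with multiplicity. Some questions remain:

- How must the exponent depend on $\gamma$ and $\epsilon$?
- Can the sampling step be derandomized?
- Does the scheme extend to divergences between density matrices, where the coordinatewise arguments of Section 2.4 are not available?
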